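\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Finite Support in the Utility/Privacy Trade-off\\ through an Elementary Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with one of $K$ private types pays both for her action and for what it reveals. Boursier and Perchet proved that $K+2$ actions suffice to approach her optimal loss, and to reach it when the action space is compact and the loss is lower semi-continuous. We give a short proof of this theorem from first principles, with the sharp bound $K$. We keep one cheap action in each cell of a grid on the posteriors, restore the prior with one extra action, and remove actions by linear dependence. No result on convex hulls, supporting hyperplanes or spaces of measures is needed.
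\end{abstract}

\section{Introduction}

Acting on a secret tends to disclose it, so an agent who values privacy has a reason to randomize. In the Privacy Regularized Policy problem of \citet{BP}, she minimizes her expected loss plus a divergence between the posterior and the prior beliefs of an observer. Her strategy is a measure on a possibly infinite action space. The main structural result of that work, its Theorem~2, says that a prior of size $K$ calls for at most $K+2$ actions. Its finite dimensional programs and its algorithms all rest on this bound.

The delicate point is to pass from an arbitrary measure to a finitely supported one while keeping the prior unchanged. There are two established ways to do so.

\paragraph{Moment Problems.}
\citet{BP} use the fact that the mean of an integrable random vector lies in the convex hull of its values, and not only in the closure of this hull. This is the core of the theorem of \citet{Richter}. Its short proof by \citet{BT} combines a reduction of the dimension, supporting hyperplanes and relative interiors. Carath\'eodory's theorem then gives $K+2$ actions, and existence comes from a case analysis of perspective functions at the boundary of their domain. For general moment problems, \citet{HKW} recently obtained a reduction to affinely independent atoms, also through Richter's theorem.

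\paragraph{Bayesian Persuasion.}
The shortest earlier route that we know is concavification \citep{AM,KG}. One takes the convex envelope of the loss as a function of the posterior. A general strategy is compared with this envelope by Jensen's inequality, that is, by a supporting hyperplane at the prior, or by closedness of a convex hull. A theorem of Carath\'eodory type then bounds the number of posteriors. The bound $K$ is well known in this literature, and so is the merging of posteriors that lead to the same action \citep{LT,Zhong}. \citet{AT} and \citet{ZZSS} shrink the support by moving the weights along a linear dependence.

\paragraph{Contributions and Organization of the paper.}
Our proof starts from the observation that the theorem needs no exact representation of a mean. The loss only has to be bounded from above, up to $\varepsilon$, and a lower Darboux sum does this. The prior has to be matched exactly, but the agent is free to create a new posterior, and an explicit one absorbs the whole error. These two remarks replace Richter's theorem in the first route, and the envelope with its supporting hyperplane in the second. Once the posteriors are defined, the proof uses only two theorems: $K+1$ vectors of $\R^K$ are dependent, and a lower semi-continuous function on a compact space has a minimum.

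The other ingredients are classical. Our elimination step is the usual proof of Carath\'eodory's theorem, run once in $\R^K$ with a choice of sign. Describing a strategy by weights and posteriors goes back to \citet{AM}, and here it makes the lemma on perspective functions unnecessary. The general plan of discretizing, correcting and pruning was used by \citet{Davis} to construct positive quadrature rules. There, the correction perturbs the weights by solving a linear system. Here it is a single atom, given by a formula.

Section~\ref{sec:model} presents the model. The theorem is stated in Section~\ref{sec:finite}, and Section~\ref{sec:cases} recovers the finite dimensional programs from it. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Model}
\label{sec:model}

Section~\ref{sec:toy} shows the rounding with two types, and Section~\ref{sec:general} fixes the notation.

\subsection{Toy Example}
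\label{sec:toy}

With two equally likely types, a posterior is a number in $[0,1]$, and the posteriors of any strategy average to $1/2$. Cut $[0,1]$ into intervals of length $1/400$. Among the actions whose posterior falls in a given interval, keep a nearly cheapest one, privacy cost included, and give it the mass of them all. The average posterior becomes some $\hat p$ within $1/400$ of $1/2$.

Now scale all the weights by $99/100$. Give the remaining weight to an arbitrary action, with posterior $q=\frac12+99(\frac12-\hat p)$. The average is $1/2$ again. Since $q\in[1/4,3/4]$, the new action has a bounded cost, even if the divergence is infinite at $0$ and $1$. A finer grid makes its weight as small as we wish.

\subsection{General model}
\label{sec:general}

The type lies in $\Y=\{y_1,\dots,y_K\}$. Its prior $p_0$ belongs to the probability simplex $\Delta_K\subset\R^K$ and has positive coordinates $p_0^k$. The action space $\X$ is a nonempty measurable space with measurable singletons. The losses $c(\cdot,y_k):\X\to\R$ are measurable and may be unbounded. (The value $+\infty$ can also be allowed, see the end of Appendix~\ref{app:proofs}.)

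\begin{definition}
Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$, and set $f(0)=\lim_{t\downarrow0}f(t)\in\R\cup\{+\infty\}$. The $f$-divergence of $q\in\Delta_K$ from the prior is $D(q,p_0)=\sum_k p_0^k f(q^k/p_0^k)$.
\end{definition}

Thus $D(\cdot,p_0)$ is a convex continuous map from $\Delta_K$ to $[0,+\infty]$. We use the convention $0\cdot\infty=0$. Given $\lambda>0$, the total loss of the action $x$ under the belief $q$ is
\[
g(x,q)=\sum_{k=1}^K q^k c(x,y_k)+\lambda D(q,p_0).
\]

A \emph{strategy} is a probability measure $\gamma$ on $\X\times\Y$ with second marginal $p_0$. Let $\mu$ be its first marginal. The posterior $p_x\in\Delta_K$ is defined by $\gamma(\mathrm{d}x\times\{y_k\})=p_x^k\,\mu(\mathrm{d}x)$, so that $\int p_x\dd\mu(x)=p_0$. The Privacy Regularized Policy problem is
\begin{equation}
\label{eq:PRP}\tag{PRP}
V=\inf_\gamma J(\gamma),\qquad
J(\gamma)=\int\big[c(x,y)+\lambda D(p_x,p_0)\big]\dd\gamma(x,y)=\int g(x,p_x)\dd\mu(x).
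\end{equation}
The infimum runs over the strategies whose loss is defined in $[-\infty,+\infty]$.

\section{A finite minimization problem}
\label{sec:finite}

We say that a strategy \emph{uses at most $n$ actions} if $\mu$ is carried by a set of at most $n$ points.

\begin{thm}
\label{thm:main}
For every real $r>V$, some strategy $\gamma$ uses at most $K$ actions and satisfies $J(\gamma)<r$. If $\X$ is compact and each $c(\cdot,y_k)$ is lower semi-continuous, then some strategy $\gamma$ uses at most $K$ actions and satisfies $J(\gamma)=V$.
\end{thm}

With $r=V+\varepsilon$, this is Theorem~2 of \citet{BP}, with $K$ in place of $K+2$. The statement also covers $V=-\infty$. Its proof, in Appendix~\ref{app:proofs}, works with the following finite objects.

\begin{definition}
A \emph{splitting} of length $n$ is a family $(\alpha_i,x_i,q_i)_{i\le n}$ with $\alpha\in\Delta_n$, $x_i\in\X$, $q_i\in\Delta_K$ and $\sum_i\alpha_iq_i=p_0$. Its \emph{cost} is $\sum_i\alpha_i g(x_i,q_i)$. The actions $x_i$ need not be distinct.
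\end{definition}

A splitting defines the strategy $\gamma=\sum_i\alpha_i\,\delta_{x_i}\otimes q_i$, which uses at most $n$ actions. The posterior of an action $x$ is the weighted average of the $q_i$ such that $x_i=x$. Since $g(x,\cdot)$ is convex,
\begin{equation}
\label{eq:merge}
J(\gamma)\le\sum_{i=1}^n\alpha_i\, g(x_i,q_i).
\end{equation}
It is therefore enough to find cheap splittings of length at most $K$.

\paragraph{Sharpness.}
The bound $K$ cannot be lowered. For $K\ge2$, take the interval $\X=[1,K]$, the loss $c(x,y_k)=\mathbf 1_{x\ne k}$, the uniform prior, $f(t)=t\log t$ and $\lambda<1/(K\log K)$. Playing $k$ with type $y_k$ costs $\lambda\log K<1/K$. A strategy with fewer than $K$ actions never plays some $k\in\{1,\dots,K\}$, so it costs at least $1/K$.

\section{Consequences and particular cases}
\label{sec:cases}

For $v\in\R_+^K\setminus\{0\}$, let $H(v)=\|v\|_1\,D(v/\|v\|_1,p_0)$, and let $H(0)=0$. Denote by $\Gamma_n$ the set of matrices $\gamma\in\R_+^{n\times K}$ whose rows $\gamma_i$ sum to $p_0$. For $n=K+2$, the next two statements are Corollary~1 and Theorem~3 of \citet{BP}. Both are proved in Appendix~\ref{app:proofs}.

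\begin{coro}
\label{coro:matrix}
For every $n\ge K$,
\[
V=\inf_{\gamma\in\Gamma_n,\ x\in\X^n}\ \sum_{i,k}\gamma_{i,k}\,c(x_i,y_k)+\lambda\sum_i H(\gamma_i),
\]
and each feasible pair $(\gamma,x)$ defines a strategy whose loss is at most its objective value.
\end{coro}

\begin{coro}
\label{coro:dc}
Let $\X=\prod_{l=1}^d[a_l,b_l]$, $c(x,y)=x^\top y$ and $\phi(y)^l=(b_l-a_l)y^l/2$. For every $n\ge K$, Problem~\eqref{eq:PRP} is equivalent, up to an additive constant, to
\[
\min_{\gamma\in\Gamma_n}\ \lambda\sum_iH(\gamma_i)-\sum_i\Big\|\sum_k\gamma_{i,k}\,\phi(y_k)\Big\|_1 ,
\]
whose objective is a difference of two convex functions.
\end{coro}

\section{Conclusion}

The finite support theorem follows from a grid, one extra action and a linear dependence. The grid lives on the simplex of beliefs, which is bounded, so no assumption on the action space or on the growth of the loss is needed for approximation. The rounding does not recover Richter's theorem, since it neither preserves the loss exactly nor keeps to the original posteriors. Problem~\eqref{eq:PRP} requires neither, and this is why the proof is elementary.

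\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a splitting of cost less than $r$.}
Take a strategy $\gamma$ and a real $s$ with $J(\gamma)<s<r$. Fix any action $\bar x$, let
\[
M=\max_k c(\bar x,y_k)+\lambda\max\{f(1/2),f(3/2)\},
\]
and choose $\eta\in(0,1)$ with $(1-\eta)s+\eta M<r$.

Sort the actions $x$ into finitely many measurable cells according to the integer vector $\big(\lfloor 2p_x^k/(\eta p_0^k)\rfloor\big)_{k\le K}$. Let $A_1,\dots,A_m$ be the cells of positive mass. Since $\sum_i\mu(A_i)\inf_{x\in A_i}g(x,p_x)\le J(\gamma)<s$, there are points $x_i\in A_i$ with
\[
\sum_i\mu(A_i)\,g(x_i,p_{x_i})<s .
\]
On each cell, $p_x^k$ varies by at most $\eta p_0^k/2$. As $p_0=\int p_x\dd\mu(x)$, the vector $\hat p=\sum_i\mu(A_i)p_{x_i}$ satisfies $|p_0^k-\hat p^k|\le\eta p_0^k/2$ for all $k$. Define
\[
q=p_0+\frac{1-\eta}{\eta}\,(p_0-\hat p),\qquad\text{so that}\qquad(1-\eta)\hat p+\eta q=p_0 .
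\]
The coordinates of $q$ sum to $1$, and $q^k/p_0^k\in[1/2,3/2]$. Hence $q\in\Delta_K$, and $g(\bar x,q)\le M$ by convexity of $f$. The triples $\big((1-\eta)\mu(A_i),x_i,p_{x_i}\big)$ together with $(\eta,\bar x,q)$ thus form a splitting of cost less than $(1-\eta)s+\eta M<r$.

\medskip
\emph{Step 2: shortening it.}
Consider a splitting of finite cost, with positive weights and length $n>K$. There is a nonzero $z\in\R^n$ with $\sum_i z_iq_i=0$. Changing its sign if needed, assume that $\sum_i z_i\,g(x_i,q_i)\ge0$. The coordinates of each $q_i$ sum to $1$, so $\sum_i z_i=0$ and some $z_i$ is positive. Replace $\alpha$ by $\alpha-tz$, where $t=\min_{i:z_i>0}\alpha_i/z_i$. This is again a splitting, and its cost has not increased. At least one weight is now zero, and we delete the triples of zero weight.

Starting from Step~1 and repeating this operation, we reach a splitting of length at most $K$ and cost less than $r$. The first claim follows from~\eqref{eq:merge}.

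\medskip
\emph{Step 3: the compact case.}
Here $c$ is bounded below, and after adding a constant we may assume $c\ge0$. The splittings of length $K$ form a closed subset of the compact space $\Delta_K\times\X^K\times(\Delta_K)^K$. Their cost is built by sums and products from the nonnegative lower semi-continuous functions $\alpha_i$, $q_i^k$, $c(x_i,y_k)$ and $\lambda D(q_i,p_0)$. It is therefore lower semi-continuous\footnote{For $u,v$ with values in $[0,+\infty]$ and $t\ge 0$, we have $\{uv>t\}=\bigcup_{a>0}\big(\{u>a\}\cap\{v>t/a\}\big)$.} and has a minimum. Shorter splittings can be padded with zero weights, so by Step~2 this minimum is less than every $r>V$. By~\eqref{eq:merge}, a minimizer defines an optimal strategy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:matrix}]
Setting $\gamma_i=\alpha_iq_i$ maps the splittings of length $n$ onto $\Gamma_n\times\X^n$, and turns their cost into the stated objective. By~\eqref{eq:merge}, this cost is at least the loss of the associated strategy, hence at least $V$. Its infimum is at most $V$ by Steps~1 and~2, after padding with zero weights.
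\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:dc}]
Let $o$ be the center of $\X$. Minimizing coordinate by coordinate gives
\[
\min_{x_i\in\X}\ x_i^\top\sum_k\gamma_{i,k}\,y_k
=o^\top\sum_k\gamma_{i,k}\,y_k-\Big\|\sum_k\gamma_{i,k}\,\phi(y_k)\Big\|_1 .
\]
The first terms on the right sum over $i$ to the constant $o^\top\sum_kp_0^ky_k$. Corollary~\ref{coro:matrix} then gives the program, and the minimum is attained by Step~3. The norm terms are convex. So is $H$, which is positively homogeneous by definition and subadditive by convexity of $D(\cdot,p_0)$.
\end{proof}

\paragraph{Infinite losses.}
Theorem~\ref{thm:main} remains true if $c$ takes values in $\R\cup\{+\infty\}$. We may assume $V<+\infty$, since otherwise any single action is optimal. Only Step~1 used the finiteness of $c$, and it suffices to run that step on each face of the simplex, as follows.

Let $J(\gamma)<r$ and partition $\X$ according to the support $S$ of $p_x$. For each part of mass $w_S>0$, let $\mu_S$ be the conditional law on it. The mean $\bar p_S=\int p_x\dd\mu_S(x)$ has support $S$. Choose reals $r_S>\int g(x,p_x)\dd\mu_S(x)$ with $\sum_Sw_Sr_S<r$, and in each part an action $\bar x$ with $g(\bar x,p_{\bar x})<+\infty$. Then $c(\bar x,y_k)$ is finite for $k\in S$, and $f(0)$ is finite if $|S|<K$. So $g(\bar x,\cdot)$ has a finite upper bound $M$ on $\{q\in\Delta_K:\ \bar p_S/2\le q\le3\bar p_S/2\}$. Run Step~1 with this $M$, the same $g$, and $(\mu_S,\bar p_S,r_S)$ in place of $(\mu,p_0,r)$, using only the coordinates in $S$ for the grid. It returns a finite family with mean posterior $\bar p_S$ and cost less than $r_S$. These families, weighted by the $w_S$, form a splitting of cost less than $r$.

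\end{document}
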